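\documentclass{svproc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\mainmatter
\title{The sharp H\"older threshold for stabilizing hyperbolic cycles in the model of a single neuron and other scalar delay equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The sharp H\"older threshold for stabilizing hyperbolic cycles}
\institute{}
\maketitle

\begin{abstract}
We study the equation $\dot x=-\nu x+g(x(t-1))$ with smooth $g$, which includes the generalized Hutchinson model of a neuron, near an arbitrary hyperbolic cycle with nondegenerate extrema. We perturb $g$ by functions that are small in the H\"older space $C^\alpha$ and are $C^1$-small near finitely many points (for the neuron model, near the rest state only). For $\alpha>1/2$, the cycle persists, keeps its number of unstable multipliers, and remains the only complete orbit in a fixed neighborhood. For $\alpha\le1/2$, an arbitrarily small smooth perturbation creates an exponentially stable cycle in an arbitrarily thin neighborhood of the given one. The new cycle may make many turns before closing. In particular, the instability of the neuron's cycle with a ``short'' period is robust exactly for $\alpha>1/2$.
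\end{abstract}

\section{Introduction}

A standard phenomenological model of an isolated neuron is the generalized Hutchinson equation \cite{KMR}
\begin{equation}\label{hutch}
\dot u=\lambda f(u(t-1))u,\qquad \lambda>0,
\end{equation}
where $f$ is smooth, $f(0)=1$ and $f(+\infty)=-a<0$. The classical Hutchinson equation has $f(u)=1-u$. When discussing (\ref{hutch}) we assume negative feedback:
\begin{equation}\label{sign}
(u-1)f(u)<0\ \text{ for } u\ne1,\qquad f'(1)<0.
\end{equation}
The substitution $u=e^{\lambda x}$ gives the case $\nu=0$, $g(x)=f(e^{\lambda x})$ of the equation
\begin{equation}\label{main}
\dot x=-\nu x+g(x(t-1)),\qquad \nu\in\R,\quad g\in C^\infty(\R).
\end{equation}
The Mackey--Glass, Nicholson and Ikeda equations are also of this form. As $\lambda\to\infty$, the function $g$ of the neuron model tends to the relay function $R$, equal to $1$ for $x<0$ and to $-a$ for $x>0$.

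Preobrazhenskaia and Preobrazhenskii \cite{PP} constructed a cycle $y_0$ of the relay equation with period shorter than the delay, and proved that it is unstable. Related results on relay systems are given in \cite{FFS}. For smooth, strictly decreasing feedback, Mallet-Paret and Walther \cite{MPW} proved that a dense set of initial functions leads to slow oscillations, whose zeros are more than one delay apart. So no short cycle is stable in that case. Kennedy and Stumpf \cite{KS} suggested that for $\nu=0$ this density may hold without monotonicity. On the other hand, Ivanov and Losson \cite{IL} and Stoffer \cite{St1,St2} obtained stable rapid oscillations in damped equations with specially designed step-like feedback. Fiedler and Schneider \cite{FS} stabilized rapid oscillations by adding control terms with new delays.

In a phenomenological model the nonlinearity is known only approximately. Our aim is to determine how accurately it must be known in order to conclude that there is no stable regime near a given unstable cycle. We therefore compare (\ref{main}) with
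\begin{equation}\label{pert}
\dot x=-\nu x+G(x(t-1)),\qquad G=g+\phi.
\end{equation}
Classical theory requires $\phi$ to be $C^1$-small. For $0<\alpha<1$ and a compact set $\Sigma\subset\R$, we use the weaker norm
$$
\|\phi\|_{\alpha,\Sigma}=\sup_\R|\phi|+[\phi]_\alpha+\max_\Sigma|\phi'|,\qquad
[\phi]_\alpha=\sup_{x\ne y}\frac{|\phi(x)-\phi(y)|}{|x-y|^\alpha}.
$$

A \emph{cycle} is a nonconstant periodic solution $p$. Its orbit is $\Gamma=\{p_t\}\subset C[-1,0]$, where $p_t(s)=p(t+s)$. It is \emph{hyperbolic} if its only multiplier on the unit circle is the algebraically simple multiplier $1$. Its \emph{index} is the number of multipliers outside that circle. We call the cycle \emph{regular} if $\ddot p(t)\ne0$ whenever $\dot p(t)=0$. The values $p(t-1)$ at these times are its \emph{turning levels}. For the model (\ref{hutch}), (\ref{sign}) the only turning level is the rest state $x=0$.

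Let the cycle be hyperbolic and regular, and let $\Sigma$ be a small neighborhood of its turning levels. We prove that perturbations small in $\|\cdot\|_{\alpha,\Sigma}$ preserve the cycle, its index and its isolation if $\alpha>1/2$ (Theorem \ref{rigid}). If $\alpha\le1/2$, they can create a stable cycle arbitrarily close to $\Gamma$, whatever the index of $p$ (Theorem \ref{flex}). In contrast to \cite{IL,St1,St2,FS}, both the equation and the cycle are prescribed, and the form of the equation is unchanged. To our knowledge, both statements are new.

Several tools come from elsewhere. The exponent $1/2$ is the limit of Young's integration theory \cite{Y}. The appearance of a drift from oscillations at this scale is familiar from averaging \cite{KJ} and from rough paths; see \cite{NNT} for delay equations. In our case the drift resembles Pyragas control \cite{Pyr}. We design it using impulsive gains, as in \cite{Sie}, and the act-and-wait principle \cite{Ins}.

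The paper is arranged as follows. Section \ref{s2} treats $\alpha>1/2$. Section \ref{s3} states the result for $\alpha\le1/2$ and selects two intervals on which $g$ will be changed. Section \ref{s4} shows that ripples of $g$ on these intervals act as a feedback control. Section \ref{s5} finds a stabilizing control, and Section \ref{s6} realizes it with small $C^{1/2}$ norm. Section \ref{s7} applies the results to short cycles of (\ref{hutch}).

\section{Persistence of a cycle of equation (\ref{main}) for $\alpha>1/2$}\label{s2}

Let $T$ be the minimal period of $p$. The variational equation is
\begin{equation}\label{lin}
\dot z=-\nu z+b(t)z(t-1),\qquad b(t)=g'(p(t-1)).
\end{equation}
Denote its monodromy operator by $M$. We choose the time origin so that $\dot p(0)\ne0$ and put $\pr\varphi=\varphi-\varphi(0)\dot p_0/\dot p(0)$. We freely use Floquet theory, the Fredholm alternative, and the continuation of hyperbolic cycles under $C^1$-small perturbations \cite{HVL}.

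For a continuous function $h$ on a compact interval, let
$$
\var_qh=\sup\Bigl(\sum|h(s_{i+1})-h(s_i)|^q\Bigr)^{1/q},\qquad |h|_q=\sup|h|+\var_qh,
$$
where the first supremum is over partitions. The seminorm $\var_q$ is subadditive over adjacent intervals. Young's inequality \cite{Y} states that
\begin{equation}\label{young}
\var_q\int^{\,\cdot}h_1\,dh_2\le C_q\,|h_1|_q\var_qh_2,\qquad 1<q<2.
\end{equation}

\begin{theorem}\label{rigid}
Let $p$ be a hyperbolic regular cycle of (\ref{main}), let the interior of $\Sigma$ contain its turning levels, and let $1/2<\alpha<1$. There are $\rho,\delta>0$ with the following property. If $\phi\in C^1(\R)$ and $\|\phi\|_{\alpha,\Sigma}\le\delta$, then (\ref{pert}) has exactly one solution, up to time shifts, such that
\begin{equation}\label{tube}
\dist(x_t,\Gamma)\le\rho\quad\text{for all }t\in\R.
\end{equation}
This solution is a hyperbolic cycle with the same index as $p$.
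\end{theorem}

\begin{proof}
Put $q=1/\alpha$ and fix $N=lT\ge2$ with $l$ an integer. Here $o(1)$ refers to $\rho+\delta\to0$. By continuous dependence, a solution satisfying (\ref{tube}) has successive crossing times $t_j$, $j\in\Z$, with
$$
x(t_j)=p(0),\quad t_{j+1}-t_j=T+o(1),\quad x(t_j+\cdot)=p+o(1)\text{ in }C^1[-3,N+1].
$$
Take two such solutions $x,\tilde x$, shifted so that $t_0=\tilde t_0=0$. For any convex combination $X$ of $x$ and $\tilde x$, we claim that on $[-1,N]$
\begin{equation}\label{key}
\var_q\int^{\,\cdot}\phi'(X(t))\,dt\le C\delta.
\end{equation}

On an interval $A$ where $\dot X\ne0$, the integral equals $\int\dot X^{-1}d\phi(X)$. As $X$ is monotone there, (\ref{young}) bounds its $q$-variation by
\begin{equation}\label{block}
C\delta\,|1/\dot X|_q\,|X(A)|^\alpha,
\end{equation}
where $|X(A)|$ is the length of $X(A)$. By (\ref{pert}), $\dot X$ is bounded in $C^\alpha$. This proves (\ref{key}) outside fixed small neighborhoods of the zeros of $\dot p$.

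Inside such a neighborhood, $x(t-1)$ and $\tilde x(t-1)$ lie in $\Sigma$. Differentiating (\ref{pert}) gives $\ddot X=\ddot p+o(1)$. Hence $\dot X$ is monotone, has one zero $t_c$, and is comparable in modulus to $|t-t_c|$. On a dyadic interval where $|t-t_c|\asymp2^{-i}$, the bound (\ref{block}) is at most $C\delta\,2^i4^{-i\alpha}$. These bounds are summable because $\alpha>1/2$, and (\ref{key}) follows.

The difference $z=\tilde x-x$ satisfies (\ref{lin}) with $b$ replaced by $b+\dot B$, where
$$
\dot B(t)=\int_0^1G'\bigl((x+\sigma z)(t-1)\bigr)\,d\sigma-b(t).
$$
By (\ref{key}), $\var_qB=o(1)$ on $[0,N+1]$. Let $\bar z$ solve (\ref{lin}) with the same initial segment $z_0$. Applying (\ref{young}) to $\int z(t-1)\,dB(t)$ and using Gronwall's inequality, we get $|z-\bar z|_q=o(1)|z|_q$ on $[-1,N+1]$. Thus $|z-\bar z|_q=o(1)|z_0|_q$.

A uniformly small function with bounded Lipschitz constant is small in $|\cdot|_q$, since $q>1$. Therefore, for $s=N+o(1)$,
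$$
|\bar z_s-\bar z_N|_q=o(1)|z_0|_q,\qquad |\dot{\tilde x}_s-\dot p_0|_q=o(1).
$$
In the second estimate the term $\phi(\tilde x(t-1))$ is bounded separately by $C\delta$. Put $d_j=\tilde x_{\tilde t_{jl}}-x_{t_{jl}}$. We have
$$
d_1=z_{t_l}+(\tilde t_l-t_l)(\dot p_0+o(1)),\qquad d_1(0)=0.
$$
Eliminating $\tilde t_l-t_l$, and arguing in the same way for every $j$, we obtain
\begin{equation}\label{cone}
|d_{j+1}-\pr M^ld_j|_q\le o(1)|d_j|_q,\qquad j\in\Z.
\end{equation}

The operator $\pr M^l$ is compact on the Banach space of continuous $\varphi$ with $\varphi(0)=0$ and $|\varphi|_q<\infty$. Its nonzero eigenvalues are the $l$th powers of the nontrivial multipliers, so it is hyperbolic. The sequence $d_j$ is bounded. Summing its stable components from the past and its unstable components from the future gives $\sup|d_j|_q\le o(1)\sup|d_j|_q$. Hence $\tilde x=x$ when $\rho$ and $\delta$ are small.

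Taking $\tilde x=x(t_1+\cdot)$ shows that $x$ is periodic. The same estimates, with $X=x$, apply to solutions of the variational equation along $x$. So the derivative of the $l$-fold return map is $\pr M^l+o(1)$ on the above space. This space contains all its eigenvectors with nonzero eigenvalues, so $x$ is hyperbolic.

It remains to prove existence. Fix $\rho$ and decrease $\delta$ until (\ref{tube}) implies the same inequality with $\rho/2$. This is possible by the Arzel\`a--Ascoli theorem and uniqueness for $\phi=0$. Consider the nonlinearities $g+s\phi$, $0\le s\le1$. The set of $s$ admitting a solution with (\ref{tube}) contains $0$, is closed by compactness, and is open by hyperbolicity. So it contains $1$, and the index is constant along the family. \qed
\end{proof}

\section{Stable cycles of equation (\ref{pert}) for $\alpha\le1/2$}\label{s3}

\begin{theorem}\label{flex}
Let $p$ be a hyperbolic cycle of (\ref{main}), and suppose that $p(t_*)\notin\Sigma$ and $p(t_*+1)\notin\Sigma$ for some $t_*$. Let $0<\alpha\le1/2$ and $\varepsilon>0$. There is $\phi\in C^\infty(\R)$, supported in the $\varepsilon$-neighborhood of the range of $p$, with
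$$
\phi(0)=0,\qquad\|\phi\|_{\alpha,\Sigma}<\varepsilon,
$$
such that (\ref{pert}) has an exponentially orbitally stable cycle in the $\varepsilon$-neighborhood of $\Gamma$.
\end{theorem}

A regular cycle has finitely many turning levels and takes each value finitely many times per period. Thus any sufficiently small compact neighborhood $\Sigma$ of these levels meets the assumptions of both theorems.

The proof ends in Section \ref{s6}. Since $[\phi]_\alpha\le[\phi]_{1/2}+2\sup|\phi|$, we may take $\alpha=1/2$. We may also make preliminary $C^1$-small changes of $g$, replacing $p$ by its continuation. These changes will vanish at $0$ and be cut off near the range of $p$.

First make $g$ a polynomial on a neighborhood of that range. Then $p$ is analytic \cite{Nus}: the sequence $(p(t-k))_{k\ge0}$ solves a polynomial differential equation in $\ell^\infty$. The same argument, with exponential weights, gives analyticity of all solutions on $\R$ of at most exponential growth of (\ref{lin}) and of the adjoint equation
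\begin{equation}\label{adj}
\dot\psi(t)=\nu\psi(t)-b(t+1)\psi(t+1).
\end{equation}
Also $b\not\equiv0$, because a scalar autonomous ODE has no cycles.

The number $2$ is not a period of $p$, and hence neither is $1$. Otherwise $d(t)=p(t)-p(t-1)$ would satisfy $d(t+1)=-d(t)$ and $|\dot d|\le C|d|$. Then $d\equiv0$, and $p$ would again solve a scalar ODE.

We call a compact interval $I$ of positive length a \emph{window} if:
\begin{enumerate}
\item[(W1)] $|I|<\dist(\{1,2\},T\Z)$; in particular $|I|<\min(1,T)$;
\item[(W2)] $J_1=p(I-1)$ and $J_2=p(I-2)$ are disjoint, and $J=J_1\cup J_2$ avoids $\Sigma$, $0$ and all critical values of $p$;
\item[(W3)] $p(t-1)$ and $p(t-2)$ both belong to $J$ only for $t\in I+T\Z$.
\end{enumerate}

\begin{proposition}\label{window}
After a further arbitrarily $C^1$-small change of $g$, which keeps it polynomial near the range of $p$, a window exists.
\end{proposition}

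\begin{proof}
Call a number exceptional if it is $0$ or a value of $p$ at a zero of $\dot p(t)$, $p(t+1)-p(t)$ or $p(t+2)-p(t)$. There are finitely many such numbers. Choose $s$ near $t_*$ so that $\ell_2=p(s)$ and $\ell_1=p(s+1)$ are not exceptional and lie outside $\Sigma$. Then $\ell_1\ne\ell_2$.

Call $\sigma\not\equiv s\pmod T$ a \emph{partner} of $s$ if $p(\sigma),p(\sigma+1)\in\{\ell_1,\ell_2\}$. If $s$ has no partner, then by compactness a short interval about $s+2$ is a window.

For a partner, the point $(p(\sigma),p(\sigma+1))$ is either $(\ell_2,\ell_1)$ or its mirror image $(\ell_1,\ell_2)$. So $\sigma$ gives an analytic arc through $(\ell_2,\ell_1)$, belonging to the curve $(p(t),p(t+1))$ or to its mirror image. Locally this arc either coincides with the arc given by $s$ or meets it at one point. There are finitely many partners modulo $T$. Moving $s$ slightly, we remove all of them except those with coinciding arcs.

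Two distinct arcs of the curve itself cannot coincide. Indeed, suppose that $p(\sigma(t))=p(t)$ and $p(\sigma(t)+1)=p(t+1)$ on an interval. Then (\ref{main}) gives $\dot p(\sigma(t)+1)=\dot p(t+1)$. Hence $\sigma'=1$, and $\sigma(t)-t$ is a period by analyticity. Thus at most one partner remains, and it is of mirror type:
$$
p(\sigma(t))=p(t+1),\qquad p(\sigma(t)+1)=p(t)\quad\text{for $t$ near $s$}.
$$

To remove it, replace $g$ by $g+\tau h$. The derivative $v$ of the cycle with respect to $\tau$ at $0$ solves
$$
\dot v=-\nu v+bv(t-1)+h(p(t-1)),\qquad v(\cdot+T)-v\in\R\dot p.
$$
Put $\theta=v/\dot p$ and regard the two arcs as graphs over the first coordinate. Their difference over $p(t)$ is $\tau\Delta(t)+o(\tau)$, where
$$
\Delta(t)=\dot p(t+1)\bigl(\theta(t+1)-\theta(t)\bigr)-\dot p(\sigma(t))\bigl(\theta(\sigma(t))-\theta(\sigma(t)+1)\bigr).
$$
Adding a multiple of $\dot p$ to $v$ does not change $\Delta$, so we may require $\int_0^Tv\dot p=0$. Since the multiplier $1$ is simple, $v$ is then given by a Green function that is continuous except for unit jumps on the diagonal modulo $T$.

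Let $h$ tend to the Dirac mass at $\ell_2$. The limiting $v$ jumps exactly at the times $t$ with $p(t-1)=\ell_2$. The time $s+1$ is one of them. The times $s$, $\sigma(s)$ and $\sigma(s)+1$ are not, because $\ell_2=p(s)=p(\sigma(s)+1)$ is not exceptional. So the limiting $\Delta$ jumps at $s$.

By approximation, $\Delta(s')\ne0$ for some $s'$ near $s$ and some polynomial $h$ with $h(0)=0$. For small $\tau\ne0$, a partner of $s'$ on the perturbed cycle would have to be close to $\sigma(s')$ modulo $T$. The two arcs are separated there, so no partner exists. \qed
\end{proof}

From now on $g$, $p$ and a window $I\subset(0,T)$ are fixed, with $\dot p(0)\ne0$.

\section{The averaged form of equation (\ref{pert})}\label{s4}

Let $S_i:J_i\to I$ be the inverse of $t\mapsto p(t-i)$, $i=1,2$. Let $P_i(t,\xi)$ be smooth on $I\times\R$, vanish for $t$ near the ends of $I$, and be $2\pi$-periodic in $\xi$ with zero mean. Denote their zero-mean primitives in $\xi$ by $\widetilde P_i$. For small $w>0$ put
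$$
\Phi=w^{3/2}\,\widetilde P_i(S_i,S_i/w)/S_i'\ \text{ on }J_i,\qquad\Phi=0\ \text{ outside }J,\qquad\phi=\Phi'.
$$
Then
\begin{equation}\label{phi}
\phi=\sqrt w\,P_i(S_i,S_i/w)+O(w^{3/2})\quad\text{on }J_i,
\end{equation}
and the derivative of the remainder is $O(\sqrt w)$.

We shall see that solutions of (\ref{pert}) of the form $x=p+wv$ are described by
\begin{equation}\label{avg}
\dot v=-\nu v+b(t)v(t-1)+H(t,Dv(t)),\qquad Dv(t)=\frac{v(t-1)}{\dot p(t-1)}-\frac{v(t-2)}{\dot p(t-2)}.
\end{equation}
Here $H$ is $T$-periodic in $t$, the term containing it is absent outside $I+T\Z$, and
\begin{equation}\label{corr}
H(t,y)=-\frac1{2\pi\dot p(t-1)}\int_0^{2\pi}P_1(t,\xi+y)P_2(t,\xi)\,d\xi,\qquad t\in I.
\end{equation}
In Sections \ref{s4}--\ref{s6}, the segments $v_t$ and the operators $M$ and $\pr$ are taken in $C[-2,0]$. Note that $D\dot p=0$.

Call $H$ \emph{trapping} if there are $N\in T\Z$, $N\ge5$, and a closed ball $\mathcal B\subset C[-2,0]$, of radius $\rho$ and with center $v^*\in C^1[-2,0]$, such that the map $\mathcal R:v_0\mapsto\pr v_N$ defined by (\ref{avg}) satisfies
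\begin{equation}\label{trap}
\|\mathcal R(v^*)-v^*\|<\rho/3,\qquad\sup_{\mathcal B}\|\mathcal R'\|<1/3.
\end{equation}
By Gronwall's inequality, this property survives uniformly small changes of $H$ and $\partial_yH$.

\begin{proposition}\label{averaging}
If the function (\ref{corr}) is trapping, then for all small $w$ equation (\ref{pert}) has an exponentially orbitally stable cycle within distance $O(w)$ of $\Gamma$.
\end{proposition}

\begin{proof}
Let $x=p+wv$ be continuous on $[-2,\infty)$, be $C^1$ on $[-1,0]$, and solve (\ref{pert}) for $t>0$. Call $x$ \emph{prepared} if $v_0\in\mathcal B$ and
\begin{align}
|v(t)-v(s)|&\le C_0|t-s|+w^{1/4}&&\text{on }[-2,0],\label{p1}\\
|\dot v(t)-w^{-1}\phi(x(t-1))|&\le w^{-1/4}&&\text{on }[-1,0].\label{p2}
\end{align}
The constant $C_0$ will be chosen in Step 2.

\emph{Step 1: convergence to (\ref{avg}).} Wherever $v$ is bounded, the function $A=\Phi(x)/(w\dot p)$ is well defined by (W2), is $O(\sqrt w)$, and satisfies
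\begin{equation}\label{parts}
w^{-1}\phi(x)=\dot A-\phi(x)\dot v/\dot p+O(\sqrt w).
\end{equation}
Suppose that $v$ is bounded on $[-2,k]$ independently of $w$. On $[0,k+1]$ we have
$$
\dot v=-\nu v+bv(t-1)+w^{-1}\phi(x(t-1))+O(w).
$$
In particular, (\ref{p2}) holds on $[-1,k]$. Using (\ref{parts}) and (\ref{p2}) at time $t-1$, we find on $[0,k+1]$
\begin{equation}\label{normal}
\frac d{dt}\bigl(v-A(t-1)\bigr)=-\nu v+bv(t-1)-\frac{\phi(x(t-1))\phi(x(t-2))}{w\,\dot p(t-1)}+O(w^{1/4}).
\end{equation}
The fraction is bounded. By induction on $k$, the function $v$ is bounded on $[-2,N+1]$, and on $[0,N+1]$
\begin{equation}\label{mod}
\dot x=\dot p+O(\sqrt w),\qquad|v(t)-v(s)|\le C(|t-s|+\sqrt w).
\end{equation}
These bounds do not depend on $C_0$.

Consequently, every sequence of prepared solutions with $w\to0$ has a subsequence on which $v$ converges uniformly on $[-2,N+1]$ to some $\bar v$. By (W3), the fraction in (\ref{normal}) vanishes outside $I+T\Z$. By (\ref{phi}), for $t\in I$,
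$$
w^{-1/2}\phi(x(t-i))=P_i\Bigl(t,\frac tw+\frac{\bar v(t-i)}{\dot p(t-i)}\Bigr)+o(1),
$$
and similarly on translates of $I$. Averaging over the phase $t/w$ shows that the fraction converges weakly to $-H(t,D\bar v)$. Hence $\bar v$ solves (\ref{avg}), with $\bar v_0\in\mathcal B$.

\emph{Step 2: a solution that stays near $\Gamma$.} By (\ref{mod}), there is a unique $t'$ near $N$ with $x(t')=p(0)$, and $t'=N+O(w)$. Write $x(t'+\cdot)=p+w\hat v$. Then
$$
\hat v(t)=v(t'+t)+\frac{p(t'+t)-p(t)}w,\qquad\hat v_0=\pr v_N+O(\sqrt w).
$$
By (\ref{trap}), $\mathcal R$ maps $\mathcal B$ into the concentric ball of radius $2\rho/3$. Step 1 therefore gives $\hat v_0\in\mathcal B$ for all small $w$, uniformly over prepared solutions. Condition (\ref{p2}) for $\hat v$ follows from the equation. Condition (\ref{p1}) follows from (\ref{mod}) if $C_0$ is large. Thus $x(t'+\cdot)$ is again prepared.

Prepared solutions exist. Take $v=v^*$ on $[-2,-1]$ and
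$$
v(t)=v^*(t)+w^{-1}\int_{-1}^t\phi(x(s-1))\,ds\quad\text{on }[-1,0].
$$
The added term is $O(\sqrt w)$ by (\ref{parts}), so it suffices to have $C_0\ge\max|\dot v^*|$. Fix such a solution $x$. It stays within $O(w)$ of $\Gamma$ for all positive times. Its segments $\varphi_i\in C[-1,0]$, $i\ge1$, at the successive return times form a precompact orbit of a Poincar\'e map $\Pi$ on the section $\varphi(0)=p(0)$. This map is $C^1$ near the closure of the orbit.

\emph{Step 3: contraction along this solution.} Let $z^{(0)}$ solve the variational equation along $x$, with time origin at the $i$th return and initial segment $\zeta$, $\zeta(0)=0$. Obtain $z^{(j+1)}$ from $z^{(j)}$ by moving the origin to the next return and subtracting the multiple of $\dot x$ that makes it vanish there. Then $(\Pi^j)'(\varphi_i)\zeta$ is the restriction of $z^{(j)}$ to $[-1,0]$.

For $j\ge1$ put $\omega_j=\max_{[-2,0]}|z^{(j)}|$, $z=z^{(j)}$ and $\beta=\phi(x)z/\dot x$. Both $z$ and $\dot x$ solve the variational equation for $t\ge-1$. Direct differentiation gives, for $t\ge0$,
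\begin{multline}\label{tangent}
\frac d{dt}\bigl(z-\beta(t-1)\bigr)=-\nu z+g'(x(t-1))z(t-1)\\
+\frac{\phi(x(t-1))G'(x(t-2))}{\dot x(t-1)^2}\bigl(z(t-1)\dot x(t-2)-z(t-2)\dot x(t-1)\bigr).
\end{multline}
All coefficients are bounded, and $\beta=O(\sqrt w)z$. So on $[0,N+1]$ we have
$$
|z|\le C\omega_j,\qquad|z(t)-z(s)|\le C(|t-s|+\sqrt w)\,\omega_j.
$$
Applying this twice and using (\ref{mod}), we get the same bounds, still with $\omega_j$ on the right, for $z^{(j+1)}$ on all of $[-2,N+1]$.

Thus, along any sequence $w\to0$ with any choices of $i,j,\zeta$ for which $\omega_j\ne0$, a subsequence of $z^{(j+1)}/\omega_j$ converges uniformly to some $\bar z$. We may assume that the corresponding $v$ converges to $\bar v$. On $I$, the product $\phi(x(t-1))G'(x(t-2))$ converges weakly to
$$
\frac1{2\pi\dot p(t-2)}\int_0^{2\pi}P_1(t,\xi+D\bar v)\,\partial_\xi P_2(t,\xi)\,d\xi=\frac{\dot p(t-1)}{\dot p(t-2)}\,\partial_yH(t,D\bar v).
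$$
The same holds on the translates of $I$, and elsewhere the product tends to zero. The last term of (\ref{tangent}) therefore tends weakly to $\partial_yH(t,D\bar v)D\bar z$. So $\bar z$ solves the linearization of (\ref{avg}) along $\bar v$, and (\ref{trap}) gives $\|\pr\bar z_N\|\le\|\bar z_0\|/3$. Arguing by contradiction, we conclude that for all small $w$ and all $i$, $j\ge1$ and $\zeta$,
$$
\omega_{j+2}\le\tfrac13\omega_{j+1}+\tfrac1{12}\omega_j.
$$
Hence $\|(\Pi^j)'(\varphi_i)\|\le C_w2^{-j}$, with $C_w$ independent of $i$ and $j$.

\emph{Step 4: the cycle.} Fix $w$. By compactness, there are $j$ and $\rho'>0$ such that $\Pi^j$ has Lipschitz constant at most $1/2$ on the closed $\rho'$-ball about every $\varphi_i$. There are also $i,k\ge1$ with $\|\varphi_{i+kj}-\varphi_i\|<\rho'/2$. Then $\Pi^{kj}$ is a contraction of the ball about $\varphi_i$ into itself. Its fixed point gives an exponentially orbitally stable cycle. This cycle attracts $x$, so it lies within $O(w)$ of $\Gamma$. \qed
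\end{proof}

\section{Stabilization of equation (\ref{lin}) over many periods}\label{s5}

We first choose the desired linearization of (\ref{avg}). By a \emph{bump} at a point we mean a smooth nonnegative function with integral one, supported in the open $\eta$-neighborhood of that point.

\begin{proposition}\label{control}
There are a finite set $F_0\subset\operatorname{int}I$ and an integer $m_0$ with the following property. For all small $\eta$ and all $m\ge m_0$, there is a smooth $mT$-periodic function $K$, supported in the $\eta$-neighborhood of $F_0+T\Z$, such that the monodromy operator of
\begin{equation}\label{closed}
\dot z=-\nu z+b(t)z(t-1)+K(t)Dz(t)
\end{equation}
has spectral radius less than one on $C[-2,0]/\R\dot p_0$.
\end{proposition}

\begin{proof}
Choose $\mu_+$ greater than the spectral radius of $M$, and $0<\mu_-<1/\mu_+$ different from the moduli of all multipliers. Let
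$$
C[-2,0]=\R\dot p_0\oplus E^+\oplus E^-
$$
be the spectral decomposition in which $E^+$ corresponds to the nontrivial multipliers of modulus greater than $\mu_-$. Put $d=\dim E^+$. If $d=0$, take $K=0$.

Otherwise, let $Z^0$ be a column of $d$ solutions of (\ref{lin}) on $\R$ whose initial segments span $E^+$. Floquet theory gives a column $\Psi$ of $d$ independent solutions of (\ref{adj}), of at most exponential growth, such that
$$
\langle\Psi,z\rangle_t=\Psi(t)z(t)+\int_{t-1}^t\Psi(s+1)b(s+1)z(s)\,ds
$$
has kernel $\R\dot p_0\oplus E^-$ for $t\in T\Z$. Along solutions of (\ref{closed}),
\begin{equation}\label{pairing}
\frac d{dt}\langle\Psi,z\rangle_t=K(t)\Psi(t)Dz(t).
\end{equation}
Both $Z^0$ and $\Psi$ are analytic.

The components of $DZ^0$ are linearly independent on $I$. Indeed, suppose that $Dz=0$ on $I$ for an analytic solution $z$ of (\ref{lin}). Then the meromorphic function $\theta=z/\dot p$ has period $1$. Since
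$$
\dot p(t)\dot\theta(t)=b(t)\dot p(t-1)\bigl(\theta(t-1)-\theta(t)\bigr),
$$
it is constant, and $z\in\R\dot p$. We can therefore choose $t_1<\dots<t_d$ in $\operatorname{int}I$ so that the vectors $\zeta_i=DZ^0(t_i)$ form a basis of $\R^d$.

Apply unit impulses of $K$ at these points. As $|I|<1$, they do not change $DZ^0$ on $I$. The resulting column of solutions is
$$
Z(t)=Z^0(t)+\sum_{i=1}^d\zeta_i\sum_{0\le k\le t-t_i}e_k(t,t_i),
$$
where
$$
e_0(t,s)=e^{-\nu(t-s)},\qquad e_k(t,s)=\int_{s+k}^te^{-\nu(t-\tau)}b(\tau)e_{k-1}(\tau-1,s)\,d\tau.
$$
Each $e_k(\cdot,s)$ is analytic on $\R$. Its order of vanishing at $s+k$ is finite and strictly increases with $k$.

By Dirichlet's approximation theorem, there are integers $k\ge4$ and $j\ge1$ such that all points $t_i+k$ are interior to $I'=I+jT$. On $I'$, the function $DZ$ is continuous and piecewise analytic. Its two analytic pieces adjacent to $t_i+k$ differ by
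$$
\zeta_i\Bigl(\frac{e_{k-1}(t-1,t_i)}{\dot p(t-1)}-\frac{e_{k-2}(t-2,t_i)}{\dot p(t-2)}\Bigr).
$$
The scalar factor is not identically zero, because its two terms vanish to different orders.

Suppose that $\Psi^\top A\,DZ=0$ on $I'$ for a constant matrix $A$. Subtracting adjacent analytic pieces gives $\Psi^\top A\zeta_i\equiv0$ for each $i$, so $A=0$. Hence there are $d^2$ points $s_l\in\operatorname{int}I'$ at which the matrices $\Psi(s_l)DZ(s_l)^\top$ form a basis of $\R^{d\times d}$. Put $F_0=\{t_i\}\cup\{s_l-jT\}$.

On $I$, let $K$ be the sum of bumps at the points $t_i$. On $I'$, let it be a linear combination of bumps at the points $s_l$. The second part does not affect $Dz$ on $I'$. By (\ref{pairing}), the requirement
$$
\langle\Psi,z\rangle_{(j+1)T}=0\quad\text{whenever }z_0\in E^+
$$
is thus a system of $d^2$ linear equations for the $d^2$ coefficients. As $\eta\to0$, it converges to a nonsingular system. So it has a solution bounded independently of small $\eta$.

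Set $K=0$ on the rest of $[0,mT]$, where $m>j$, and extend it periodically. The evolution operator $V$ of (\ref{closed}) over $[0,(j+1)T]$ is bounded independently of $\eta$, because $\int_0^{mT}|K|$ is. It fixes $\dot p_0$ and maps $E^+$ into $\R\dot p_0\oplus E^-$. On the quotient $E^+\oplus E^-$, the monodromy operator $M^{m-j-1}V$ has the block form
$$
\begin{pmatrix}0&O(\mu_+^m)\\O(\mu_-^m)&O(\mu_-^m)\end{pmatrix}.
$$
Its square has norm $O((\mu_+\mu_-)^m)$, uniformly in $\eta$, and $\mu_+\mu_-<1$. \qed
\end{proof}

Fix $m=2^n\ge m_0$ with $n\ge1$. The function $K$ has period $2^nT$, whereas $H$ must have period $T$. We therefore need a solution $v$ whose value $Dv$ distinguishes the $2^n$ turns around $\Gamma$. Call a function \emph{$r$-antiperiodic} if it changes sign under the shift by $2^rT$.

\begin{proposition}\label{laps}
There is a finite set $F$ with $F_0\subset F\subset\operatorname{int}I$ such that the following holds for all small $\eta$. Let $O$ be the $\eta$-neighborhood of $F+T\Z$. For $0\le r<n$ there are smooth $r$-antiperiodic functions $v^r$ and $U_r$ such that
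\begin{equation}\label{forced}
\dot v^r=-\nu v^r+b(t)v^r(t-1)+U_r(t),
\end{equation}
$U_r$ is supported in $O$, and $|Dv^r|$ is bounded away from zero on $O$.
\end{proposition}

\begin{proof}
By hyperbolicity, (\ref{lin}) has no nonzero $r$-antiperiodic solution. So the $r$-antiperiodic problem (\ref{forced}) has a Green function. Applying $D$ to it, we write
$$
Dv^r(t)=\int_0^{2^rT}\gamma_r(t,s)U_r(s)\,ds,\qquad t\in I+T\Z.
$$
For fixed $t$, the function $\psi=\gamma_r(t,\cdot)$ is $r$-antiperiodic. It has nonzero jumps at $t-1$ and $t-2$ modulo $2^rT$, and satisfies (\ref{adj}) between these jumps. By (W1), $\gamma_r$ is continuous on $(I+T\Z)^2$.

We claim that $\psi$ cannot vanish on $A+T\Z$ for any nonempty open interval $A$. If it did, then (\ref{adj}) and $b\ne0$ a.e.\ would give $\psi=0$ a.e.\ on $A+T\Z+\{0,1,2,\dots\}$. For irrational $T$ this set is $\R$. For rational $T$ it is $A+h\Z$, where $h\Z=T\Z+\Z$, $h>0$. In that case the functions $\psi(t+s+ih)$, $i\in\Z$, of which there are finitely many, solve a homogeneous linear system of ODEs for $0<s<h$. They vanish together on a subinterval, and hence throughout. In both cases $\psi=0$ a.e., which contradicts the presence of jumps.

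Let $\Omega$ be the set of $(t,s)\in I^2$ such that, for each $r<n$ and each $i\in\Z$, we have $\gamma_r(t+iT,s+jT)\ne0$ for some $j$. This amounts to finitely many conditions. So $\Omega$ is relatively open, and by the claim each of its sections with fixed $t$ is dense in $I$. We can therefore choose interior points $\sigma_1,\sigma_2$ of $I$ with
$$
(\sigma_1,\sigma_2)\in\Omega,\qquad(\sigma_2,\sigma_1)\in\Omega,\qquad F_0\times\{\sigma_1\}\subset\Omega.
$$

Put $F=F_0\cup\{\sigma_1,\sigma_2\}$. Let $U_r$ first be a combination of Dirac masses at $\sigma_1+jT$ and $\sigma_2+jT$, $0\le j<2^r$, extended antiperiodically. The values of $Dv^r$ on $F+T\Z$ are then finitely many nonzero linear forms in the weights. Choose weights at which none of these forms vanishes, and replace the masses by bumps. Continuity of $\gamma_r$ completes the proof. \qed
\end{proof}

\section{A stabilizing perturbation with small $C^{1/2}$ norm}\label{s6}

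We now finish the proof of Theorem \ref{flex}. Fix $\eta$, $K$, $v^r$ and $U_r$ from Propositions \ref{control} and \ref{laps}. Three more parameters will be chosen in this order: a small $\kappa>0$, a large integer $L$, and a small $w$. The constants $c,C$ below do not depend on them.

\emph{Step 1: a trapping function.} Define
$$
v=\sum_{r<n}\kappa^{r+1}v^r,\qquad Y_r=\sum_{i<r}\kappa^{i+1}Dv^i\quad(0\le r\le n),
$$
so that $Y_0=0$ and $Y_n=Dv$. Put $k_{-1}=0$, $k_n=K$, and $k_r=U_r/Dv^r$ for $0\le r<n$, extended by zero outside $O$. For $0\le r\le n$, both $k_r$ and $Y_r$ have period $2^rT$.

If $j$ is an odd multiple of $2^i$ and $i<r$, then on $O$
$$
Y_r(t+jT)-Y_r(t)=-2\kappa^{i+1}Dv^i(t)+O(\kappa^{i+2}).
$$
Hence, for $t\in O$, $0<j<2^r$ and small $\kappa$,
\begin{equation}\label{sep}
|Y_n(t)-Y_r(t)|\le C\kappa^{r+1},\qquad|Y_n(t)-Y_r(t+jT)|\ge c\kappa^r.
\end{equation}
The first inequality also holds for $r=0$.

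Fix a smooth function $\chi$ equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$, and put
$$
\Lambda_r(y)=y\,\chi\Bigl(\frac{\ln|y|}{\ln\kappa}-r\Bigr).
$$
This smooth odd function equals $y$ for $|y|\le\kappa^{r+2/3}$ and vanishes for $|y|\ge\kappa^{r+1/3}$. Set
\begin{equation}\label{H}
H(t,y)=\sum_{r=0}^n\sum_{j=0}^{2^r-1}(k_r-k_{r-1})(t+jT)\,\Lambda_r\bigl(y-Y_r(t+jT)\bigr).
\end{equation}
This function is smooth and $T$-periodic in $t$. It is supported in $O\times(-1,1)$ and has zero integral in $y$. Extend it from $|y|\le\pi$ with period $2\pi$ in $y$.

By (\ref{sep}), for $y$ near $Y_n(t)$ only the terms with $j=0$ remain, and there $\Lambda_r$ is the identity. Summation by parts gives
$$
H(t,Dv)=\sum_{r<n}k_r(Y_{r+1}-Y_r)=\sum_{r<n}\kappa^{r+1}U_r,\qquad\partial_yH(t,Dv)=K.
$$
Thus $v$ is a $2^nT$-periodic solution of (\ref{avg}), and the linearization along it is (\ref{closed}). The same is true of $v-v(0)\dot p/\dot p(0)$. Take its initial segment as $v^*$, and take a large multiple of $2^nT$ as $N$. Then $\mathcal R(v^*)=v^*$, and $\|\mathcal R'(v^*)\|<1/4$ by Proposition \ref{control}. So (\ref{trap}) holds on a small ball, and $H$ is trapping. For large $L$, its Fourier sum $H_L$ of order $L$ in $y$ is also trapping.

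\emph{Step 2: representation in the form (\ref{corr}).} By the Rudin--Shapiro theorem \cite{Rud}, there are signs $\varsigma_k=\pm1$ with $|\sum_{k=1}^l\varsigma_ke^{ik\xi}|\le5\sqrt l$ for all $l$ and $\xi$. Put
$$
W(\xi)=2\sum_{k=1}^L\frac{\varsigma_k}k\cos k\xi.
$$
By Abel summation, the part of this sum with $2^j\le k<2^{j+1}$ is $O(2^{-j/2})$, and its derivative is $O(2^{j/2})$. Since $\sum_j\min(2^{-j/2},h2^{j/2})\le C\sqrt h$, we have $[W]_{1/2}\le C$. Define
$$
Q(t,\xi)=\frac1{2\pi}\int_{-\pi}^\pi\partial_y^2H(t,y)\,W(\xi-y)\,dy.
$$
The Fourier coefficients satisfy $\hat Q_k=-k^2\hat H_k\hat W_k$, and $\hat W_k\hat W_{-k}=k^{-2}$ for $0<|k|\le L$. As $\hat H_0=0$, it follows that
$$
\frac1{2\pi}\int_0^{2\pi}Q(t,\xi+y)W(\xi)\,d\xi=-H_L(t,y).
$$
Fix $\chi_0\in C_c^\infty(\operatorname{int}I)$ equal to $1$ on $O\cap I$. Then (\ref{corr}) yields $H_L$ for the profiles
\begin{equation}\label{profiles}
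P_1=|\ln\kappa|^{1/2}\,\dot p(t-1)Q(t,\xi),\qquad P_2=|\ln\kappa|^{-1/2}\chi_0(t)W(\xi).
\end{equation}

\emph{Step 3: the H\"older estimate.} The kernel $\Theta=|\ln\kappa|\Lambda_r''$ is odd, has compact support, and satisfies $|\Theta(y)|\le C/|y|$ and $|\Theta'(y)|\le C/y^2$. The classical Plemelj--Privalov argument gives $[\Theta*W]_{1/2}\le C$, as follows.

For an increment $h>0$, use a smooth even cutoff at scale $h$ to write $\Theta=\Theta_1+\Theta_2$, with supports in $|y|\le4h$ and $|y|\ge2h$ respectively. Both parts have zero integral. Therefore $|\Theta_1*W|\le C\int_0^{4h}y^{-1/2}dy\le C\sqrt h$. The increment of $\Theta_2*W$ has modulus
$$
\Bigl|\int\bigl(\Theta_2(y+h)-\Theta_2(y)\bigr)\bigl(W(\xi-y)-W(\xi)\bigr)dy\Bigr|\le Ch\int_h^\infty y^{-3/2}dy\le C\sqrt h.
$$

The number of terms in (\ref{H}) and their coefficients do not depend on $\kappa$. Hence $[Q(t,\cdot)]_{1/2}\le C/|\ln\kappa|$, and (\ref{profiles}) gives $[P_i(t,\cdot)]_{1/2}\le C|\ln\kappa|^{-1/2}$. For fixed $\kappa$ and $L$, formula (\ref{phi}) now implies
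$$
\limsup_{w\to0}\|\phi\|_{1/2,\Sigma}\le C|\ln\kappa|^{-1/2}.
$$
Here we used that $\sup|\phi|\to0$ and that $\phi$ vanishes near $\Sigma$ by (W2). It also vanishes at $0$ and is supported in the range of $p$.

Choose $\kappa$ so that the right-hand side is as small as required, then $L$ so that $H_L$ is trapping, and then $w$ small. Proposition \ref{averaging} provides the stable cycle. Adding to $\phi$ the preliminary changes made in Section \ref{s3} completes the proof of Theorem \ref{flex}. \qed

\section{Cycles of equation (\ref{hutch}) with a ``short'' period}\label{s7}

The relay cycle $y_0$ of \cite{PP} has period $\tilde\theta=(a+1)^2/(a^2+3a+1)<1$. It is piecewise linear with slopes $1$ and $-a$, and has one upward and one downward zero per period. Start each period at an upward zero. Then its maximum and minimum occur one time unit after the upward and the downward zero, respectively, of the preceding period.

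\begin{proposition}\label{example}
Let $f$ be smooth, satisfy (\ref{sign}), and equal $1$ near $0$ and $-a$ near $+\infty$. For large $\lambda$, equation (\ref{main}) with $\nu=0$ and $g(x)=f(e^{\lambda x})$ has a regular hyperbolic cycle $p=y_0+O(1/\lambda)$ of period $\tilde\theta$ and index $2$.
\end{proposition}

\begin{proof}
We have $g=R$ outside a layer $|x|\le C/\lambda$. Choose $c=O(1/\lambda)$ so that $\int_\R(g(c+x)-R(x))\,dx=0$, and put
$$
p(t)=c+\int_0^tg(c+y_0(s-1))\,ds.
$$
Since $y_0$ crosses the layer with constant slope, $p=c+y_0$ outside $O(1/\lambda)$-neighborhoods of the corners of $y_0$. Inside these neighborhoods, both functions lie on the same side of the layer. Hence $g(p)=g(c+y_0)$, and $p$ is a $\tilde\theta$-periodic solution. If $\dot p(t)=0$, then $p(t-1)=0$ and $\ddot p(t)=g'(0)\dot p(t-1)\ne0$.

Solutions of (\ref{lin}) are constant between the corner neighborhoods. Let $A_j$ and $B_j$ be their values at the upward and downward zeros of the $j$th period. Integration across the corners gives
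$$
B_j=A_j-(a+1)A_{j-1},\qquad A_{j+1}=B_j-\frac{a+1}aB_{j-1}.
$$
These values determine the solution for large $t$. The multipliers are therefore the roots of $(\mu-1)(\mu^2+(a+1)^2/a)$, exactly as for the relay equation in \cite{PP}. \qed
\end{proof}

The classical equation, with $f(u)=1-u$, gives a second example. At $\lambda=5\pi/2$ it undergoes a nondegenerate supercritical Hopf bifurcation \cite{BR}, while one pair of characteristic roots already lies in the right half-plane. For slightly larger $\lambda$ it therefore has a nearly sinusoidal, and hence regular, hyperbolic cycle of index $2$ and period close to $4/5$.

\begin{corollary}
In either example, let $\Sigma$ be a sufficiently small closed interval centered at $0$, and consider smooth nonlinearities $\tilde f(u)=f(u)+\phi(\lambda^{-1}\ln u)$.
\begin{enumerate}
\item If $1/2<\alpha<1$ and $\|\phi\|_{\alpha,\Sigma}$ is small, a fixed neighborhood of the short cycle contains exactly one complete orbit, which is an unstable cycle.
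\item If $0<\alpha\le1/2$, there are $\phi$ with arbitrarily small $\|\phi\|_{\alpha,\Sigma}$ for which $\tilde f$ satisfies (\ref{sign}), equals $f$ near $0$ and $+\infty$, and produces an exponentially orbitally stable cycle arbitrarily close to the short one. On this cycle, $u-1$ changes sign in every time interval of length $1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorems \ref{rigid} and \ref{flex}. Condition (\ref{sign}) is preserved because $\phi(0)=0$, $\phi'$ is small on $\Sigma$, and $\phi$ is uniformly small with support in a fixed compact set. Since the original period is less than $1$, every segment near $\Gamma$ takes both signs. \qed
\end{proof}

In the second case, an open set of initial functions never leads to slow oscillations. So the conclusion of \cite{MPW} fails for negative feedback functions arbitrarily $C^{1/2}$-close to that of Hutchinson's equation.

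\section{Conclusion}

For an unstable hyperbolic regular cycle of equation (\ref{main}), and perturbations that are $C^1$-small near its turning levels, we have found the exact H\"older accuracy needed to exclude nearby stable regimes. Any exponent $\alpha>1/2$ suffices, and $\alpha=1/2$ does not. This applies in particular to the short cycle of the smoothed relay model of a neuron.

The stable cycle of Theorem \ref{flex} follows the original one closely on every turn, but its minimal period may be long. Whether it can always be made to close after a single turn remains open. We have also not determined the threshold for cycles with degenerate extrema.

\end{document}
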